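# Asking for What You Want: Range Queries as Strategies under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy the Gaussian matrix mechanism loses when a workload of range queries must be answered by measuring only weighted range queries. In one dimension the error is at most $\sqrt2$ times that of the best unrestricted strategy, and this constant is sharp. Nothing is lost on prefix workloads, or on the workload of all range queries in any dimension, which after reweighting is its own optimal strategy. For general range workloads in two or more dimensions no constant suffices: the worst-case loss lies between two positive powers of the logarithm of the domain size. For comparison, we show that weighting the eigenvectors of the workload has worst-case ratio $\Theta(n^{1/4})$ on $n$ cells, even for one-dimensional ranges.

## 1. Introduction

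Differential privacy [9] protects individuals by perturbing the answers to queries. When many queries are answered together, the error depends heavily on which quantities are perturbed. The matrix mechanism [14] adds independent noise to a set of *strategy* queries and estimates the *workload* queries from them by least squares.

Early strategies for range workloads were simple. Hay et al. [10] measure a tree of range counts, and Xiao et al. [22] measure wavelet coefficients. Li and Miklau [15] obtained lower error by fixing a set of *design queries* and optimizing their weights. They briefly considered the set of all ranges for this role, noting that it can express both earlier strategies. They set it aside as too large and chose the eigenvectors of the workload. The most accurate later strategies [7, 11, 19] also measure general real combinations of the cell counts.

We ask how good the discarded design set is. **If the analyst wants only range counts, what is gained by measuring anything else?** The question also concerns any system that offers noisy range counts as its only private operation. We answer it as follows.

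- **One dimension.** Every strategy can be replaced by weighted ranges so that no cell loses privacy and no range query has its variance more than doubled. The factor two is sharp (Theorems 1 and 4).
- **Exact optimality.** For prefix queries the factor is one. Weighted ranges are also exactly optimal for the workload of all ranges. We characterize the sets of one-dimensional ranges for which they are optimal under every weighting (Theorems 1–3).
- **Higher dimensions.** For products of $d$ range workloads the sharp error ratio is $2^{d/2}$. For general range workloads the ratio is unbounded already in the plane (Theorems 5 and 6).
- **Eigen-queries.** The worst-case error ratio of the Eigen-Design algorithm of [15] lies between $\frac12n^{1/4}$ and $n^{1/4}$. The lower bound uses one-dimensional ranges (Theorem 7).

Two ideas drive the main results. First, an optimal strategy is a mixture of projections onto spans of workload queries, and the span of $r$ ranges is captured by a histogram with at most $2r$ buckets. Second, in the plane it can pay to measure a rectangle with holes in it, saving the privacy budget inside the holes for finer queries. Rectangles cannot imitate such measurements cheaply.

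Sec. 2 gives background. Sec. 3 treats one dimension and Sec. 4 higher dimensions. Sec. 5 discusses computation and Sec. 6 analyzes Eigen-Design. Related work and conclusions follow in Sec. 7 and Sec. 8.

## 2. Background

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The semidefinite order is $\succeq$.

### 2.1 Queries and Workloads

The data is a vector of $n$ cell counts, and neighboring databases differ by one in one cell. A query is a vector $q\in\mathbb R^n$. A workload is a nonzero matrix $W$ with rows $w_1^T,\dots,w_m^T$, and $G=W^TW$.

For $0\le a<b\le n$, the *range* with endpoints $a,b$ is $(a,b]=\{a+1,\dots,b\}$. It is a *prefix* if $a=0$. On a $d$-dimensional grid, a range is a product of one-dimensional ranges. We identify a range $R$ with its indicator vector $1_R$.

A *range workload* has multiples of ranges as its rows, so queries may differ in importance. The *all-range* workload lists each range once. The *CDF* workload lists each prefix, or product of prefixes, once.

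### 2.2 The Matrix Mechanism

Given a strategy matrix $A$, the mechanism adds independent Gaussian noise to the strategy answers, with scale proportional to the largest column norm of $A$. Privacy and error depend only on $X=A^TA$, so we also call any $X\succeq0$ a strategy. We call $X_{ii}$ the *load* on cell $i$. At a fixed noise scale it determines the privacy loss of a record in that cell.

With unit noise, the least squares estimate of $q$ has variance

$$v_X(q)=\min\{\|c\|^2:A^Tc=q\}=\sup_y\,(2y^Tq-y^TXy).\tag{1}$$

This equals $q^TX^+q$ if $q$ is in the column space of $X$, and $\infty$ otherwise. By (1), it is convex, lower semicontinuous and nonincreasing in $X$.

**Definition 1 (Workload Error).** Let $V_X(W)=\sum_jv_X(w_j)$. The error of $X\neq0$ on $W$ is $\big(V_X(W)\max_iX_{ii}\big)^{1/2}$, and $\mathrm{Opt}(W)$ is its minimum over $X$.

This is the root mean square error, up to a factor that depends only on $\epsilon$, $\delta$ and $m$.

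**Definition 2 (Range Strategy).** A range strategy has the form $Y=\sum_Ru_R1_R1_R^T$, where $R$ runs over ranges and the *weights* $u_R$ are nonnegative. $\mathrm{Rng}(W)$ is the minimum error of a range strategy.

Thus a range strategy reports each range count with independent noise, of variance inversely proportional to its weight. Both minima exist by compactness and lower semicontinuity.

### 2.3 Optimal Error

The next two facts are standard [7, 11, 16]. We include their short proofs.

**Proposition 1 (Trace Norm Bound).** If $V_X(W)<\infty$, then every matrix $Z$ with $n$ rows satisfies
$$\|WZ\|_*^2\le\operatorname{tr}(Z^TXZ)\,V_X(W).$$

*Proof.* By (1), $W=BA$ with $\|B\|_F^2=V_X(W)$. Now use $\|BAZ\|_*\le\|B\|_F\|AZ\|_F$. ∎

**Proposition 2 (Optimality Conditions).** If $G\succ0$, the optimal strategy $X$ with maximum load one is unique, and $XPX=G$ for a diagonal $P\succ0$. For every $W$,
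$$\mathrm{Opt}(W)=\max\{\|WP^{1/2}\|_*:\ P\succeq0\text{ diagonal},\ \operatorname{tr}P=1\}.$$

*Proof.* Proposition 1 gives "$\ge$". Suppose $G\succ0$, and minimize the strictly convex function $\operatorname{tr}(GX^{-1})$ subject to $X_{ii}\le1$. The KKT conditions say that $X^{-1}GX^{-1}$ is the diagonal matrix $P$ of multipliers. Hence $P\succ0$ and every load is one.

Since $(P^{1/2}XP^{1/2})^2=P^{1/2}GP^{1/2}$, we have $\|WP^{1/2}\|_*=\operatorname{tr}P=\operatorname{tr}(GX^{-1})$. Normalizing $P$ gives equality. For singular $G$, append $\eta I$ to $W$, let $\eta\to0$, and take a limit point of the maximizers. ∎

The following consequence gives lower bounds specific to range strategies.

**Lemma 1 (Certificates).** Let $p\in\mathbb R^n_{\ge0}$ be nonzero, and suppose $\|Z^T1_R\|^2\le\sum_{i\in R}p_i$ for every range $R$. Then $\mathrm{Rng}(W)^2\ge\|WZ\|_*^2/\sum_ip_i$.

*Proof.* A range strategy has $\operatorname{tr}(Z^TYZ)=\sum_Ru_R\|Z^T1_R\|^2\le\sum_ip_iY_{ii}$. Apply Proposition 1. ∎

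## 3. Range Queries as the Design Set

In this section the domain is one-dimensional.

### 3.1 Strategies as Mixtures of Histograms

By Proposition 2, optimal strategies are rescaled matrix square roots. We first express a square root through subsets of the workload. Identity (2) below is known [8, 17].

**Lemma 2 (Mixture of Projections).** Let $T=\sum_{j=1}^mf_jf_j^T$, and let $\Pi_S$ be the orthogonal projection onto the span of $\{f_j:j\in S\}$. There are numbers $c_S>0$, indexed by the nonempty $S$ whose vectors are linearly independent, such that
$$T^{1/2}=\sum_Sc_S\Pi_S.$$

*Proof.* Let $g_S$ be the Gram determinant of the vectors in $S$, with $g_\emptyset=1$. For $\lambda>0$, expansion in principal minors gives $\det(I+T/\lambda)=\sum_S\lambda^{-|S|}g_S$. Let $\Pr_\lambda(S)$ be proportional to $\lambda^{-|S|}g_S$.

Adjoining a vector $y$ to $S$ multiplies $g_S$ by $y^T(I-\Pi_S)y$. Therefore
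$$\frac{\det(I+(T+yy^T)/\lambda)}{\det(I+T/\lambda)}=1+\lambda^{-1}\,\mathbb E_\lambda\big[y^T(I-\Pi_S)y\big].$$
The left side equals $1+y^T(T+\lambda I)^{-1}y$. As $y$ is arbitrary,
$$\mathbb E_\lambda[\Pi_S]=T(T+\lambda I)^{-1}.\tag{2}$$
Now $\sqrt x=\frac1\pi\int_0^\infty\frac{x}{x+\lambda}\lambda^{-1/2}\,d\lambda$ for $x\ge0$, so we may take $c_S=\frac1\pi\int_0^\infty\Pr_\lambda(S)\lambda^{-1/2}\,d\lambda$. This is finite for nonempty $S$ because $\Pr_\lambda(S)\le\min(1,\lambda^{-|S|}g_S)$. ∎

We will replace each projection by a histogram, at a cost equal to its number of buckets.

**Definition 3 (Splittable Queries).** A set $\mathcal F$ of queries is *$\kappa$-splittable* if, for every $r$, any $r$ linearly independent members lie in the span of at most $\kappa r$ pairwise disjoint ranges.

**Lemma 3 (Replacement).** Let $\mathcal F$ be $\kappa$-splittable. For every strategy $X$ there is a range strategy $Y$ with
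$$Y_{ii}\le X_{ii}\ \text{ for all }i,\qquad v_Y(q)\le\kappa\,v_X(q)\ \text{ for all }q\in\mathcal F.$$

*Proof.* We first prove an averaged statement. Let the rows of $W$ be multiples of members of $\mathcal F$, and let $P\succ0$ be diagonal. Apply Lemma 2 to $f_j=P^{1/2}w_j$, and put
$$\tau=\|WP^{1/2}\|_*=\operatorname{tr}T^{1/2}=\sum_Sc_S|S|.$$
For each $S$, choose a family $\mathcal R_S$ of at most $\kappa|S|$ disjoint ranges whose span contains $\{w_j:j\in S\}$. Define
$$Y_S=\sum_{R\in\mathcal R_S}\frac{1_R1_R^T}{1_R^TP1_R},\qquad Y=\frac1\kappa\sum_Sc_SY_S.\tag{3}$$
By disjointness, $P^{1/2}Y_SP^{1/2}$ is an orthogonal projection of rank at most $\kappa|S|$. Its image contains that of $\Pi_S$. Hence $\kappa P^{1/2}YP^{1/2}\succeq T^{1/2}$, and
$$\operatorname{tr}(PY)\le\tau,\qquad V_Y(W)\le\kappa\sum_jv_{T^{1/2}}(f_j)=\kappa\tau.\tag{4}$$
On the other hand, Proposition 1 and the arithmetic–geometric mean inequality give
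$$\operatorname{tr}(PX)+V_X(W)\ge2\tau.\tag{5}$$

We now remove the averaging. The range strategies with $Y_{ii}\le X_{ii}$ for all $i$ form a compact set, and each variance condition is closed. So it suffices to treat finitely many queries $q_1,\dots,q_m\in\mathcal F$, each with $v_X(q_j)<\infty$.

Let $U$ consist of the $(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$ for which some range strategy has all $Y_{ii}\le\alpha_i$ and all $v_Y(q_j)\le\kappa\beta_j$. This is a nonempty, closed, convex, upward closed subset of the nonnegative orthant. Suppose it omits the point with coordinates $X_{ii}$ and $v_X(q_j)$. Then separation gives $p,\mu\ge0$ with
$$\sum_ip_iX_{ii}+\sum_j\mu_jv_X(q_j)<\inf_{(\alpha,\beta)\in U}\big(p^T\alpha+\mu^T\beta\big).$$
Increasing $p$ and $\mu$ slightly preserves this inequality, so we may assume all their entries are positive. Take $P=\operatorname{diag}(p)$ and $w_j=\sqrt{\mu_j}\,q_j$. The left side is at least $2\tau$ by (5), and the right side is at most $2\tau$ by (4). This is a contradiction. ∎

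### 3.2 Approximation Rate

A *jump* of a query $q$ is an index $j\in\{1,\dots,n\}$ with $q_j\ne q_{j+1}$, where $q_{n+1}=0$. A prefix has one jump, and a range has at most two.

**Theorem 1 (Simulation by Ranges).** For every strategy $X$ and integer $s\ge1$, there is a range strategy $Y$ with no larger load on any cell, such that $v_Y(q)\le s\,v_X(q)$ for every query $q$ with at most $s$ jumps.

In particular, $\mathrm{Rng}(W)\le\sqrt2\,\mathrm{Opt}(W)$ for every range workload, and $\mathrm{Rng}(W)=\mathrm{Opt}(W)$ for every workload of weighted prefixes.

*Proof.* Given $r$ queries with at most $s$ jumps each, list all their jumps as $j_1<\dots<j_\ell$, where $\ell\le sr$. The queries lie in the span of $(0,j_1],(j_1,j_2],\dots,(j_{\ell-1},j_\ell]$. Apply Lemma 3. ∎

The guarantee holds query by query, so it also covers maximum variance and individual accuracy targets. For example, the least possible maximum standard deviation over all prefixes, at load one, is $\frac1\pi\big(\ln n+\gamma+\ln\frac{16}\pi\big)+o(1)$, where $\gamma$ is Euler's constant [11]. Theorem 1 shows that independent noisy range counts attain it.

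### 3.3 Exactly Optimal Workloads

**Theorem 2 (All Ranges and CDF).** For the all-range workload and for the CDF workload, the unique optimal strategy with maximum load one is a range strategy in which every range has positive weight.

*Proof.* Take $X$ and $P$ from Proposition 2. For the CDF workload, $X=P^{-1/2}T^{1/2}P^{-1/2}$ with $T=P^{1/2}GP^{1/2}$. A set $S$ of prefixes has the same span as its $|S|$ consecutive differences. With these as $\mathcal R_S$, formula (3) with $\kappa=1$ gives exactly $X$. Every range occurs in some $\mathcal R_S$ with $|S|\le2$.

For the all-range workload, index $\mathbb R^{n+1}$ by $0,\dots,n$ and define $\partial e_i=e_i-e_{i-1}$. This is a linear bijection from $\mathbb R^n$ onto $\mathbf 1^\perp$, and $\partial1_{(a,b]}=e_b-e_a$. Thus $\partial G\partial^T$ is the Laplacian of the complete graph, which acts as $(n+1)I$ on $\mathbf 1^\perp$. Also $\Lambda=\partial P^{-1}\partial^T$ is the Laplacian of a path with positive edge weights.

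Put $L=\partial X\partial^T$. On $\mathbf 1^\perp$, the equation $XPX=G$ becomes $L\Lambda^{-1}L=(n+1)I$. Hence $L=\sqrt{n+1}\,\Lambda^{1/2}$.

Write $\Lambda=c(I-E)$, with $c$ so large that $E$ is positive semidefinite and entrywise nonnegative. The binomial series gives
$$\Lambda^{1/2}=\sqrt c\,\Big(I-\sum_{k\ge1}a_kE^k\Big),\qquad a_k>0,\quad\sum_ka_k=1.$$
Since the path is connected, every off-diagonal entry of $L$ is negative. As $L\mathbf 1=0$, we have $L=\sum_{a<b}(-L_{ab})(e_b-e_a)(e_b-e_a)^T$. So $X$ is the range strategy with weights $u_{(a,b]}=-L_{ab}$. ∎

**Example 1.** Consider the three ranges on two cells. Measuring them with equal weights gives squared error $4$. Weight $\sqrt3-1$ on each cell and $2-\sqrt3$ on their sum gives the optimum, $2+\sqrt3$.

Exact optimality does not pass to arbitrary subsets of the ranges. The obstruction always involves just two queries.

**Theorem 3 (Characterization).** For a set $\mathcal F$ of ranges, the following are equivalent.

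1. $\mathrm{Rng}(W)=\mathrm{Opt}(W)$ whenever the rows of $W$ are multiples of members of $\mathcal F$.
2. Any two members of $\mathcal F$ with a common cell have a common endpoint.

*Proof.* Assume the second condition. View ranges as edges between their endpoints, so that a linearly independent set is a forest. A component with vertices $a_0<\dots<a_r$ has $r$ edges. Its ranges cover $(a_0,a_r]$ and lie in the span of the $r$ ranges $(a_{i-1},a_i]$. By assumption, different components cover disjoint sets of cells. Thus $\mathcal F$ is $1$-splittable, and Lemma 3 applies.

Conversely, let $W$ consist of two overlapping ranges $w_1,w_2$ with four distinct endpoints. Measure $w_1$, $w_2$ and $w_1-w_2$, each with weight $\frac12$. All loads are at most one. Writing $w_1=\frac23w_1+\frac13w_2+\frac13(w_1-w_2)$, and similarly for $w_2$, gives $\mathrm{Opt}(W)^2\le8/3$.

The endpoints delimit three consecutive ranges. Choose one cell in each, and apply Lemma 1 with $p$ and the rows of $Z$ supported on these cells:

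| Case | $p$ | Rows of $Z$ | Rows of $WZ$ |
|---|---|---|---|
| Crossing | $1,4,1$ | $(1,0),(0,2),(-1,0)$ | $(1,2),(-1,2)$ |
| Nested | $4,10,4$ | $(2,0),(-1,3),(2,0)$ | $(3,3),(-1,3)$ |

The hypothesis of Lemma 1 holds for each of the six consecutive subsets of the three cells. A $2\times2$ matrix has $\|M\|_*^2=\|M\|_F^2+2|\det M|$. So $\mathrm{Rng}(W)^2$ is at least $18/6$ in the first case and $52/18$ in the second. Both exceed $8/3$. ∎

### 3.4 Tightness

A window sliding over a domain of twice its length gains one cell whenever it loses another. An unrestricted strategy can measure the difference between the two regions in one query. A range strategy must pay for both.

**Theorem 4 (Sharp Constant).** For every $s$ there are $0/1$ workloads with $s$ jumps per query for which $\mathrm{Rng}/\mathrm{Opt}\to\sqrt s$. For $s=2$, one may take the windows $(t,t+N]$, $1\le t\le N$, on $2N$ cells, with $N\to\infty$.

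*Proof.* Let $H$ be the $N\times N$ matrix with $H_{ti}=1$ for $i\le t$ and $H_{ti}=-1$ otherwise. Its spectrum is classical [18]. We have $H=\sum_{j=0}^{N-1}C^j$, where $Ce_i=e_{i+1}$ for $i<N$ and $Ce_N=-e_1$. Thus $H$ is normal, with eigenvalues $2/(1-\omega)$ for $\omega^N=-1$, and
$$\rho:=\frac{\|H\|_*}N=\frac1N\sum_{j=1}^N\frac1{\sin\frac{(2j-1)\pi}{2N}}\ge\frac2\pi\sum_{j=1}^N\frac1{2j-1}\to\infty.$$
The matrix $(H^TH)^{1/2}$ commutes with $C$, so its diagonal entries all equal $\rho$. With $A=(H^TH)^{1/4}$ we get $H=BA$, where the columns of $A$ have squared norm $\rho$ and $\|B\|_F^2=N\rho$.

Let $\sigma\in\mathbb R^s$ have entries $\sigma_k=(-1)^{s-k}$. On $s$ consecutive blocks of $N$ cells, define
$$W=\tfrac12(J+\sigma^T\otimes H),$$
where $J$ is all ones. Row $t$ is $0/1$-valued, with jumps at $t,N+t,\dots,(s-1)N+t$. The factorization
$$2W=\begin{bmatrix}\mathbf 1&B\end{bmatrix}\begin{bmatrix}\mathbf 1^T\\ \sigma^T\otimes A\end{bmatrix}$$
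shows that $\mathrm{Opt}(W)\le\frac12\sqrt N(\rho+1)$.

Take $Z=\sigma\otimes I_N$ and $p=\mathbf 1$. For a range $R$, coordinate $i$ of $Z^T1_R$ is a sum of consecutive entries of $\sigma$. It lies in $\{0,\pm1\}$, and vanishes unless $R$ contains a cell congruent to $i$ modulo $N$. Hence $\|Z^T1_R\|^2\le|R|$.

Finally, $2WZ=sH+(\sum_k\sigma_k)\mathbf 1\mathbf 1^T$ has trace norm at least $sN(\rho-1)$. Lemma 1 gives $\mathrm{Rng}(W)\ge\frac12\sqrt{sN}(\rho-1)$. Together with Theorem 1, this proves the limit. ∎

## 4. Multi-Dimensional Workloads

### 4.1 Product Workloads

**Theorem 5 (Products).** If $W=W_1\otimes\dots\otimes W_d$ is a product of one-dimensional range workloads, then $\mathrm{Rng}(W)\le2^{d/2}\,\mathrm{Opt}(W)$, and the constant is sharp. For the $d$-dimensional all-range and CDF workloads, $\mathrm{Rng}(W)=\mathrm{Opt}(W)$.

*Proof.* Loads and variances multiply under Kronecker products, and a product of range strategies is a range strategy. So $\mathrm{Rng}(W)\le\prod_i\mathrm{Rng}(W_i)$ and $\mathrm{Opt}(W)\le\prod_i\mathrm{Opt}(W_i)$. The product of the maximizers in Proposition 2 shows that the second inequality is an equality. Theorems 1 and 2 now give the upper bounds.

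The Kronecker product of certificates $(Z,p)$ again satisfies the hypothesis of Lemma 1. Taking $d$ copies of the certificate in Theorem 4 proves sharpness. ∎

### 4.2 General Workloads

Without product structure, no constant bound survives.

**Theorem 6 (Separation).** Fix $d\ge2$. The supremum of $\mathrm{Rng}(W)/\mathrm{Opt}(W)$ over range workloads on $\{1,\dots,N\}^d$ is
$$\Omega\!\left(\frac{(\log N)^{1/6}}{\sqrt{\log\log N}}\right)\qquad\text{and}\qquad O\big((\log N)^{d-1}\big).$$

For the lower bound we build a pattern of rectangles, each containing a few marked tiles. We then repeat the pattern inside every marked tile.

#### The Pattern

Let $t\ge4$ be a power of two, and put $k=t^2-1$ and $g=2^{k+2}t$. Divide the unit square into $g\times g$ tiles. For $0\le a<g$, mark the tile in position $(a,\mathrm{rev}(a))$, where $\mathrm{rev}$ reverses the $\log_2g$ binary digits. This is the van der Corput arrangement.

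In this subsection $|Q|$ denotes area. A dyadic rectangle of shape $2^{-i}\times2^{-j}$ prescribes the first $i$ and last $j$ digits of $a$. Consequently:

$$\text{a dyadic rectangle }D\text{ with }|D|\ge1/g\text{ contains exactly }g|D|\text{ marked tiles.}\tag{6}$$

Let $\mathcal D$ be the set of dyadic rectangles of area $2^{-k}$. They come in $t^2$ shapes, and their number is $M=t^22^k$. For $D\in\mathcal D$, let $R_D$ be its lower left quarter. Each $R_D$ is a union of tiles, exactly $t$ of them marked. Each tile lies in at most $t^2$ of the $R_D$.

Let $h_D$ be the product Haar function of $D$. It equals $2^{k/2}$ on the lower left and upper right quarters, $-2^{k/2}$ on the other two, and zero outside $D$. These functions are orthonormal and have mean zero.

**Lemma 4 (Cost of a Rectangle).** Let $Q$ be an axis-parallel rectangle in the unit square that fully contains $\nu(Q)$ marked tiles. With $\theta=4(3+\log_2t)/t$,
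$$\sum_{D\in\mathcal D}\Big(\int_Qh_D\Big)^2\le\theta|Q|+\frac{16\,\nu(Q)}g.$$

*Proof.* Suppose $|Q|\ge16/g$. Every interval contains a dyadic interval of at least a quarter of its length. So $Q$ contains a dyadic rectangle of area at least $|Q|/16$, and (6) gives $\nu(Q)\ge g|Q|/16$. By Bessel's inequality the sum is at most $|Q|$, which suffices.

Now suppose $0<|Q|<16/g$, and let $Q$ have sides $\alpha,\beta$. Put $x_i=2^i\alpha$ and $y_i=2^{k-i}\beta$. Their product $z=2^k|Q|$ satisfies $z<4/t\le1$. The rectangles of shape $2^{-i}\times2^{i-k}$ partition the square, and they contribute at most
$$2^k\sum_D|Q\cap D|^2\le|Q|\min(1,x_i)\min(1,y_i).$$
We sum the factor $\min(1,x_i)\min(1,y_i)$ over $i$. The terms with $x_i>1$ form a geometric series with sum at most $2z$, as do those with $y_i>1$. The remaining terms have $z\le x_i\le1$. There are at most $1+\log_2(1/z)$ of them, each equal to $z$.

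The total is at most $z(5+\log_2(1/z))$. This function increases on $(0,1]$ and equals $\theta$ at $z=4/t$. ∎

#### Proof of the Lower Bound

*The workload.* Use a grid of side $g^t$. The whole grid is the *block* of level $0$. Scale the pattern into each block of level $j<t$, and let its $g$ marked tiles be its *children*, of level $j+1$. Blocks of level $t$ are single cells.

For a block $C$ of level $j<t$, let $W_C$ list the $M$ ranges $R_D$ of its pattern, and put $\pi_C=1/(tg^j)$. These numbers sum to one. Form $W$ by stacking the matrices $\sqrt{\pi_C}\,W_C$.

*An unrestricted strategy.* In each pattern, measure the unmarked part of every $R_D$ with weight $1/t^2$. Also measure every marked tile with weight $1/t$. Adding these measurements estimates $R_D$ with variance $t^2+t\cdot t=2t^2$.

A cell receives load $1/t$ from each pattern in which its tile is marked. It lies in an unmarked tile of at most one pattern, which adds load at most one. All loads are therefore at most two, and
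$$\mathrm{Opt}(W)^2\le4t^2M.\tag{7}$$

*Range strategies.* Let $Y=\sum_Qu_Q1_Q1_Q^T$ have maximum load one and finite error. For a block $C'$ of positive level, let $\ell(C')$ be the total weight of the ranges that contain $C'$ but do not contain its parent. Let $\bar\ell(C)$ be the average of $\ell$ over the children of $C$.

Consider a chain $C_0\supset\dots\supset C_t$ of blocks. A range contributes to at most one $\ell(C_j)$, and only if it contains the cell $C_t$. So $\sum_{j\ge1}\ell(C_j)\le1$. Averaging over all chains gives
$$\sum_C\pi_C\,\bar\ell(C)\le1/t.\tag{8}$$

Fix a block $C$ of level less than $t$, and rescale it to the unit square. Let $Z_{iD}$ be the integral of $h_D$ over cell $i$, taken to be zero outside $C$. Since $\int_{R_D}h_D=2^{-k/2}/4$,
$$\|W_CZ\|_*^2\ge\big(\operatorname{tr}W_CZ\big)^2=\frac{M^22^{-k}}{16}=\frac{Mt^2}{16}.$$
Ranges containing $C$ have $Z^T1_Q=0$. Applying Lemma 4 to $Q\cap C$ for the others gives
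$$\operatorname{tr}(Z^TYZ)\le\theta\sum_Qu_Q|Q\cap C|+\frac{16}g\sum_{Q\not\supseteq C}u_Q\,\nu(Q\cap C)\le\theta+16\,\bar\ell(C),$$
because the first sum is the average load in $C$. Proposition 1, Jensen's inequality and (8) now yield
$$V_Y(W)\ge\sum_C\pi_C\frac{Mt^2}{16(\theta+16\bar\ell(C))}\ge\frac{Mt^2}{16(\theta+16/t)}=\frac{Mt^3}{64(7+\log_2t)}.$$
Comparing with (7),
$$\frac{\mathrm{Rng}(W)^2}{\mathrm{Opt}(W)^2}\ge\frac t{256(7+\log_2t)}.$$

Finally, $\log_2(g^t)\le2t^3$. For large $N$, take the largest power of two $t$ with $2t^3\le\log_2N$, and place the construction in a two-dimensional slice of the grid. The extra cells change neither optimum. Deleting them maps range strategies to range strategies and, by (1), increases no variance. Since $t=\Theta((\log N)^{1/3})$, the bound follows. ∎

#### Proof of the Upper Bound

Let $X$ be optimal with maximum load one, and put $r=\lceil\log_2N\rceil+1$. For each dyadic box $D$ contained in $\{1,\dots,N\}^{d-1}$, choose a point $y_D\in D$. Let $X_D$ be the principal submatrix of $X$ on the line $\{y_D\}\times\{1,\dots,N\}$. By (1), $v_{X_D}(1_R)\le v_X(1_{B\times R})$ whenever $D\subseteq B$.

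Replace $X_D$ by the range strategy $Y_D$ of Theorem 1 with $s=2$. Measure each $D\times R$ with the weight that $Y_D$ gives to $R$. All loads are at most $r^{d-1}$. Every box $B$ is a disjoint union of at most $(2r)^{d-1}$ dyadic boxes, so $B\times R$ has variance at most $2(2r)^{d-1}v_X(1_{B\times R})$. Hence $\mathrm{Rng}(W)\le2^{d/2}r^{d-1}\mathrm{Opt}(W)$. ∎

## 5. Complexity and Optimizations

The exponentially large mixture in Lemma 2 is needed only for the analysis. There are at most $n^2$ ranges in any dimension. By the Schur complement criterion, the following semidefinite program of polynomial size has value $\mathrm{Rng}(W)^2$.

**Program 1: Optimal Range Weighting**

$$\begin{aligned}
\textbf{Choose: }&\text{weights }u_R\ge0\text{ and a symmetric matrix }F.\\
\textbf{Minimize: }&\operatorname{tr}F.\\
\textbf{Subject to: }&\begin{bmatrix}\sum_Ru_R1_R1_R^T&G^{1/2}\\G^{1/2}&F\end{bmatrix}\succeq0,\qquad\sum_{R\ni i}u_R\le1\ \text{ for all }i.
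\end{aligned}$$

For the workloads of Theorem 2, any solver for the unrestricted problem can be used instead. Inclusion–exclusion recovers the weights from the optimal $X$ in $O(n^2)$ time:
$$u_{(a,b]}=X_{a+1,b}-X_{a,b}-X_{a+1,b+1}+X_{a,b+1},$$
where entries outside the matrix are zero.

Theorem 2 shows that exact optimality can require every range. A linear number suffices to come close.

**Proposition 3 (Concise Strategies).** For $0<\eta<1$, any range strategy can be converted in polynomial time into one using $O(n/\eta^2)$ ranges, with no larger loads and with every variance multiplied by at most $1+\eta$.

*Proof.* Let $Y$ be an $n\times n$ sum of positive semidefinite rank-one matrices. The algorithm of Batson, Spielman and Srivastava [4] reweights $O(n/\eta^2)$ of the terms, in polynomial time, so that their sum $Y'$ satisfies $Y\preceq Y'\preceq(1+\eta)Y$. Use $Y'/(1+\eta)$. ∎

## 6. Comparison with the Eigen-Design Algorithm

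Eigen-Design [15] takes an orthonormal eigenbasis $q_k$ of $G$ and finds the best strategy $\sum_ku_kq_kq_k^T$ with loads at most one. It then adds a nonnegative diagonal matrix to raise every load to one. Let $\mathrm{Eig}(W)$ be the resulting error. The ratio to the optimum was at most $1.3$ in the experiments of [15]. Its worst case is much larger.

**Theorem 7 (Approximation Rate of Eigen-Design).** Every workload satisfies $\mathrm{Eig}(W)\le n^{1/4}\,\mathrm{Opt}(W)$. For every $n\ge2$ and $\eta>0$, some one-dimensional range workload has
$$\mathrm{Eig}(W)\ge(\tfrac12-\eta)\,n^{1/4}\,\mathrm{Rng}(W)$$
for every choice of eigenbasis.

*Proof.* The strategy $G^{1/2}$ is a weighting of the eigenvectors, so $\mathrm{Eig}(W)^2\le\|W\|_*\max_i(G^{1/2})_{ii}$. Proposition 2 with $P=I/n$ gives $\|W\|_*\le\sqrt n\,\mathrm{Opt}(W)$. With $P=e_ie_i^T$ it gives $(G^{1/2})_{ii}\le\sqrt{G_{ii}}\le\mathrm{Opt}(W)$. This proves the upper bound.

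For the lower bound, let $r=\lfloor\sqrt{n-1}\rfloor$. Partition the domain into consecutive ranges $B_0=\{1\}$ and $B_1,\dots,B_r$, the latter with at least $r$ cells each. Let $F$ have the orthonormal columns $1_{B_j}/\sqrt{|B_j|}$.

Put $\Delta=\operatorname{diag}(0,\dots,r)$. Gram–Schmidt applied to $\mathbf 1,\Delta\mathbf 1,\dots,\Delta^r\mathbf 1$ gives an orthogonal matrix $U$ with first column $\mathbf 1/\sqrt{r+1}$. By the three-term recurrence for orthogonal polynomials, $K=U^T\Delta U$ is tridiagonal with $K_{j,j+1}>0$. Set
$$G=F(I+\xi K)F^T.$$
This is a combination of matrices $1_R1_R^T$. The range $B_j\cup B_{j+1}$ has coefficient $\xi K_{j,j+1}/\sqrt{|B_j||B_{j+1}|}$, and $B_j$ has coefficient $1/|B_j|+O(\xi)$. For small $\xi>0$ all coefficients are positive, so $G=W^TW$ for a range workload $W$.

The nonzero eigenvalues $1+\xi k$, for $0\le k\le r$, are distinct. Their eigenvectors $q_k=FU^Te_k$ all have first entry $1/\sqrt{r+1}$. The load constraint on cell $1$ therefore forces $\sum_{k=0}^ru_k\le r+1$.

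The completed strategy $X$ has $q_k^TXq_k\le u_k+1$. By (1) and Cauchy–Schwarz,
$$\mathrm{Eig}(W)^2=\sum_{k=0}^r(1+\xi k)\,v_X(q_k)\ge\sum_{k=0}^r\frac1{u_k+1}\ge\frac{r+1}2\ge\frac{\sqrt n}2.$$
Measuring each $B_j$ with weight one gives $\mathrm{Rng}(W)^2\le\sum_j(1+\xi K_{jj})/|B_j|\le2(1+\xi r)$. Take $\xi$ small. ∎

## 7. Related Work

The design-set formulation, and the suggestion of ranges as a design set, come from Li and Miklau [15]. Tree strategies [10] have been refined by nonuniform budgets [6], tuned branching factors [2, 20] and workload-dependent weights [13]. For all ranges on 2048 cells, the hierarchical and Eigen-Design strategies were reported to have $1.776$ and $1.028$ times the singular value bound on squared error [16]. Theorem 2 shows that the whole advantage over trees can be recovered by measuring ranges. We know of no earlier sharp bound for this design set, and no earlier unbounded separation for range workloads in fixed dimension.

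Unrestricted Gaussian strategies can be found numerically [7, 19]. For prefixes, Henzinger et al. [11] determine the optimal error up to an additive $o(1)$, using a spectral factorization. For marginals, suitable signed or Fourier bases are exactly optimal design sets [12, 23].

Under pure differential privacy, Arkhipov and Kalinin [3] compare general and $0/1$ factorizations of the prefix workload, and Bhowmik and Hasan [5] extend their lower bound to real factorizations. Those results concern a single workload and a different sensitivity norm.

Several of our tools are borrowed. The expected projection formula (2) belongs to the theory of determinantal measures [17] and is used in column subset selection [8]. Our step is to integrate it into a square root and replace the projections by histograms. The sign pattern of the square root of a Laplacian is a classical fact about M-matrices [1]. Testing rectangles against Haar functions of a fixed area is Roth's method from discrepancy theory [21].

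## 8. Conclusions and Future Work

For one-dimensional range workloads, measuring arbitrary linear queries improves the error of the Gaussian matrix mechanism by at most $\sqrt2$ over measuring ranges. For the all-range and CDF workloads it gives no improvement, in any dimension. For general workloads of rectangles the improvement can be unbounded.

The exponents in Theorem 6 do not match. Its lower bound, like that of Theorem 7, uses queries of unequal importance, and we have not determined the worst case for unweighted sets of ranges. Our estimators also use all measurements at once. It remains open how much is lost when a prefix must be estimated only from ranges inside it, as in a direct streaming implementation.

## References

[1] G. Alefeld and N. Schneider. On square roots of M-matrices. *Linear Algebra Appl.*, 42, 1982.

[2] J. D. Andersson, R. Pagh, T. A. Steiner, and S. Torkamani. Count on your elders: Laplace vs Gaussian noise. In *FORC*, 2025.

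[3] P. Arkhipov and N. P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

[5] A. Bhowmik and M. Hasan. Costs of arbitrary real matrix factorizations for pure-DP continual counting. arXiv:2607.28703.

[6] G. Cormode, M. Procopiuc, E. Shen, D. Srivastava, and T. Yu. Differentially private spatial decompositions. In *ICDE*, 2012.

[7] S. Denisov, H. B. McMahan, K. Rush, A. Smith, and A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In *NeurIPS*, 2022.

[8] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

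[10] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3, 2010.

[11] M. Henzinger, N. Kalinin, J. Upadhyay, and S. Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

[12] C. J. Lebeda, A. Nikolov, and H. Tang. Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.

[13] C. Li, M. Hay, G. Miklau, and Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. *PVLDB*, 7, 2014.

[14] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

[15] C. Li and G. Miklau. An adaptive mechanism for accurate query answering under differential privacy. *PVLDB*, 5, 2012. arXiv:1202.3807.

[16] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. arXiv:1202.3399.

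[17] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.

[18] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14(4), 1993.

[19] R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118.

[20] W. Qardaji, W. Yang, and N. Li. Understanding hierarchical methods for differentially private histograms. *PVLDB*, 6, 2013.

[21] K. F. Roth. On irregularities of distribution. *Mathematika*, 1, 1954.

[22] X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. In *ICDE*, 2010.

[23] Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. In *NeurIPS*, 2023.
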